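# A Short Convergence Proof for a Modified SQP Method with Nonmonotone Linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the three convergence theorems for the modified SQP method of Zhang and Zhang (2001). If the iterates are bounded, the model Hessians are bounded and uniformly positive definite, and the extended Mangasarian–Fromovitz condition holds, then every cluster point is a K–T point. If the original second-order, nondegeneracy and Hessian approximation conditions also hold at a cluster point, then the iterates converge superlinearly and only finitely many second-order corrections are computed. One printed formula must be corrected: the pseudo-directional derivative has to involve all constraints, which gives it the continuity asserted and used in the original paper. An example shows that the global theorem is false without this correction. The two local theorems are proved for both versions.

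**Key words:** SQP method, Nonmonotone line search, Penalty parameter, Global convergence, Superlinear convergence

## 1. Introduction

This paper concerns the nonlinear program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ of class $C^1$. An SQP method obtains its search direction by minimizing a quadratic model subject to the linearized constraints.

Two difficulties arise. First, the linearized constraints may be inconsistent. Burke and Han (1989) and Zhou (1997) therefore relax them by an amount found from an auxiliary problem. Second, a nonsmooth merit function may reject the unit step arbitrarily near a solution (Maratos, 1978). The remedies include the second-order correction of Mayne and Polak (1982) and the watchdog rule of Chamberlain et al. (1982). Panier and Tits (1991) showed that, with the nonmonotone search of Grippo et al. (1986), corrections are needed only finitely often.

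Zhang and Zhang (2001) joined Zhou's subproblem to such a search. Their Theorems 4.2, 5.1 and 5.2 assert global convergence, superlinear convergence and eventual acceptance of the uncorrected step. The global proof imports Zhou's results on continuity of the subproblem solution and local boundedness of its multipliers. It treats feasible and infeasible cluster points separately, and then follows the induction of Grippo et al. The local proof imports convergence of the whole sequence, the rate of the SQP step, an estimate for the correction, and quadratic growth of the merit function.

Similar tools appear in recent work. For related relaxed subproblems, Qiu and Kungurtsev (2023) refer to Burke and Han for the deterministic theory, and Oztoprak and Byrd (2026) use bounded multipliers as a regularity condition. Liu et al. (2026, Lemma 3.7) use the induction of Grippo et al. in a more general setting with arbitrary memory.

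We prove all three theorems under the original hypotheses, listed below as Assumptions A and B. The global theorem requires the correction explained in Remark 2.1. We use only compactness, Taylor's formula and the optimality conditions of a convex quadratic program. There are three simplifications.

1. One comparison with a feasible point of the subproblem bounds the penalty parameter (Lemma 4.1). It needs no multipliers, no continuity of the solution map and no distinction of cases.
2. Since the method remembers only two merit values, one inequality replaces the nonmonotone induction (Lemma 2.2).
3. One pair of estimates gives both local theorems (Lemma 5.2). Convergence of the whole sequence follows from the rate. Quadratic growth of the merit function is not needed, and in fact it can fail under the stated hypotheses.

Several ingredients are classical, and we reprove them in the form needed. Moving toward a strictly feasible point is the device behind the error bound of Robinson (1975). Lemma 2.1 is related to Lemma 3.14 of Qiu and Kungurtsev (2023). The multiplier bound in Lemma 4.3 is of the type in Gauvin (1977). Lemma 5.1 contains standard estimates of Boggs et al. (1982) and Mayne and Polak (1982). Testing a superlinear step by comparison with the optimal value is in the spirit of Facchinei (1995). The two-step comparison in Theorem 5.2 goes back to Chamberlain et al. (1982) and Panier and Tits (1991).

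Section 2 contains two elementary lemmas, and Section 3 recalls the method. Sections 4 and 5 prove global and superlinear convergence. Section 6 discusses the printed formula and the growth condition through two examples.

We use the following symbols:

(1) $M=\{1,\dots,m\}$ and $s^+=\max\{s,0\}$;

(2) $\|\cdot\|$ is the Euclidean norm;

(3) $g'$ is the Jacobian of $g$, and $g_I=(g_j)_{j\in I}$;

(4) $L(x,u)=f(x)+u^Tg(x)$. A K–T pair $(x,u)$ satisfies $\nabla_xL(x,u)=0$, $g(x)\le0$, $u\ge0$ and $u^Tg(x)=0$.

## 2. Notation and Lemmas

Define

$$\Phi(x)=\max_{j\in M}g_j(x)^+,\qquad P_\alpha(x)=f(x)+\alpha\Phi(x),$$

$$\ell(x;d)=\max_{j\in M}\{g_j(x)+\nabla g_j(x)^Td\},\qquad \Psi(x,\sigma)=\min_{\|z\|_\infty\le\sigma}\ell(x;z).$$

The function $\ell$ is continuous, it is convex in $d$, and $\ell(x;0)^+=\Phi(x)$. The pseudo-directional derivative of $\Phi$ is

$$\Phi^*(x;d)=\ell(x;d)^+-\Phi(x). \tag{2}$$

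**REMARK 2.1.** With $g_0=0$, the first term in (2) is a maximum over all $j\in M\cup\{0\}$. Formula (5) of Zhang and Zhang (2001) restricts it to the indices with $g_j(x)=\Phi(x)$. That restriction gives back the ordinary directional derivative, which can be discontinuous, whereas the authors introduce and use $\Phi^*$ as a continuous approximation of it. We therefore work with (2). The printed version is treated in Section 6.

**DEFINITION 2.1.** The extended Mangasarian–Fromovitz constraint qualification (MFCQ) holds at a point $x$, feasible or not, if some $z$ satisfies $\nabla g_j(x)^Tz<0$ for every $j\in M$ with $g_j(x)\ge0$.

**LEMMA 2.1.** *Let MFCQ hold on a compact set $X$, and let $\sigma_l>0$. There is $c>0$ such that*

$$\Psi(x,\sigma)\le\Phi(x)-c\qquad\text{for all }x\in X,\ \sigma\ge\sigma_l.$$

*Proof.* Fix $x\in X$ and take $z$ from Definition 2.1. For small $s>0$, the number $g_j(x)+s\nabla g_j(x)^Tz$ is below $g_j(x)$ if $g_j(x)\ge0$, and is negative otherwise. Hence $\Phi(x)-\Psi(x,\sigma_l)>0$. This difference is continuous in $x$, because $\Psi(\cdot,\sigma_l)$ minimizes a continuous function over a fixed compact set. Let $c$ be its minimum on $X$, and note that $\Psi$ is nonincreasing in $\sigma$. □

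**LEMMA 2.2.** *Let $\{p_k\}$ be bounded below, $s_k\ge0$ and $\kappa_1,\kappa_2>0$. Suppose that for all large $k$*

$$p_{k+1}\le\max\{p_k,p_{k-1}\}-\kappa_1s_k^2,\qquad p_{k+1}\le p_k+\kappa_2s_k.$$

*Then $s_k\to0$.*

*Proof.* The sequence $R_k=\max\{p_k,p_{k-1}\}$ is eventually nonincreasing, so it has a finite limit $R$. For large $k$,

$$0\le R_{k+1}-p_k\le\kappa_2\sqrt{(R_k-R_{k+1})/\kappa_1}.$$

Indeed, this is trivial if $R_{k+1}=p_k$, and it combines the two hypotheses if $R_{k+1}=p_{k+1}$. Thus $p_k\to R$, and $\kappa_1s_k^2\le R_k-p_{k+1}\to0$. □

## 3. Algorithm Model

We recall the method with its original step numbers. Write $\ell_k=\ell(x_k;\cdot)$ and $\Phi_k=\Phi(x_k)$.

**Algorithm A** (Zhang and Zhang, 2001).

*Initialization.* Fix $x_0\in\mathbb R^n$, $\alpha_0>0$, $0<\sigma_l<\sigma_r<\bar\beta$, $\mu\in(0,\frac12)$, $\gamma\in(0,1)$, and a compact set $\Sigma$ of symmetric positive definite matrices. Put $x_{-1}=x_0$ and $k=0$, and select $H_0,\sigma_0,\beta_0$ in the ranges of Step 7.

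*Step 1.* Compute $\psi_k=\Psi(x_k,\sigma_k)$. We denote a minimizer by $z_k$.

*Step 2.* Find the solution $d_k$ of

$$\begin{aligned}\min_d\quad&\nabla f(x_k)^Td+\tfrac12d^TH_kd\\ \text{s.t.}\quad&g_j(x_k)+\nabla g_j(x_k)^Td\le\psi_k^+\quad(j\in M),\qquad\|d\|_\infty\le\beta_k,\end{aligned} \tag{3}$$

with a multiplier vector $u_k$ for the first $m$ constraints. Stop if $d_k=0$.

*Step 3.* Put $a_k=\nabla f(x_k)+H_kd_k$ and $r_k=-\Phi^*(x_k;d_k)$. Set

$$\alpha_{k+1}=\begin{cases}\alpha_k&\text{if }a_k^Td_k\le\alpha_kr_k,\\ \max\{a_k^Td_k/r_k,\ 2\alpha_k\}&\text{otherwise,}\end{cases}$$

$$\Delta_k=\alpha_{k+1}r_k-\nabla f(x_k)^Td_k,\qquad R_k=\max\{P_{\alpha_{k+1}}(x_k),P_{\alpha_{k+1}}(x_{k-1})\}.$$

*Step 4.* If $P_{\alpha_{k+1}}(x_k+d_k)\le R_k-\mu d_k^TH_kd_k$, accept $x_{k+1}=x_k+d_k$, put $t_k=1$, and pass to Step 7.

*Step 5.* With $I_k=\{j:(u_k)_j>0\}$, take for $\hat d_k$ the solution of minimum norm of

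$$g_{I_k}(x_k+d_k)+g_{I_k}'(x_k)d=0.$$

Use $\hat d_k=0$ instead if there is no solution of norm at most $\|d_k\|$.

*Step 6.* Let $t_k$ be the first $t$ among $1,\gamma,\gamma^2,\dots$ for which

$$P_{\alpha_{k+1}}(x_k+td_k+t^2\hat d_k)\le R_k-\mu t\Delta_k, \tag{4}$$

and put $x_{k+1}=x_k+t_kd_k+t_k^2\hat d_k$.

*Step 7.* Increase $k$ by one, select $H_k\in\Sigma$, $\sigma_k\in[\sigma_l,\sigma_r]$ and $\beta_k\in[\sigma_k,\bar\beta]$, and return to Step 1.

**REMARK 3.1.** The point $z_k$ is feasible for (3). The objective is strictly convex and the constraints are linear, so $d_k$ exists, is unique, and has multipliers. Any choice of multipliers is allowed.

## 4. Global Convergence

The hypotheses of the original global theorem are in force throughout Sections 4 and 5.

**Assumption A:**

(1) $f$ and $g$ are of class $C^1$;

(2) the iterates form a bounded set;

(3) the eigenvalues of all $H_k$ lie in a fixed interval $[b_1,b_2]$ with $b_1>0$;

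(4) MFCQ holds at every point.

Take $c$ from Lemma 2.1, with $X$ the closure of the set of iterates. This is the only use of A(4). It gives

$$\Phi_k-\psi_k\ge c. \tag{5}$$

Since $x_k$, $H_k$ and $d_k$ are bounded, we can fix $C>0$ such that $\|\nabla g_j(x_k)\|\le C$ and $|a_k^Tw|\le C$ for all $j$, all $k$ and all $w$ with $\|w\|_\infty\le\bar\beta$. All iterates and trial points lie in one closed ball $\Omega$.

**LEMMA 4.1.** *We have $r_k\ge0$ and $a_k^Td_k\le(C/c)r_k$. Consequently Step 3 is well defined, $\alpha_k$ changes only finitely often, and*

$$\Delta_k\ge d_k^TH_kd_k\ge b_1\|d_k\|^2. \tag{6}$$

*Proof.* By (5) and $\Phi_k\ge0$,

$$\theta=\frac{\Phi_k-\psi_k^+}{\Phi_k-\psi_k}\in[0,1].$$

Since $\ell_k(d_k)^+\le\psi_k^+$, we have $r_k\ge\Phi_k-\psi_k^+\ge c\theta\ge0$. By convexity,

$$\ell_k(\theta z_k)\le(1-\theta)\Phi_k+\theta\psi_k=\psi_k^+,$$

so $\theta z_k$ is feasible for (3). As $a_k$ is the gradient of the objective of (3) at its minimizer,

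$$a_k^Td_k\le a_k^T(\theta z_k)\le C\theta\le(C/c)r_k.$$

The test in Step 3 can therefore fail only if $r_k>0$ and $\alpha_k<C/c$. Each failure at least doubles $\alpha_k$, so there are finitely many. In both branches $a_k^Td_k\le\alpha_{k+1}r_k$, which gives (6). □

Let $\alpha$ be the final penalty parameter, and write $P=P_\alpha$.

**LEMMA 4.2.** *The search in Step 6 is finite. If the algorithm does not stop, then $d_k\to0$.*

*Proof.* Convexity gives $\ell_k(td_k)^+\le\Phi_k-tr_k$ for $t\in[0,1]$. The gradients of $f$ and $g_j$ are uniformly continuous on $\Omega$, and $d_k,\hat d_k,\alpha_k$ are bounded. Hence, as $t\downarrow0$ and uniformly in $k$,

$$\begin{aligned}P_{\alpha_{k+1}}(x_k+td_k+t^2\hat d_k)&=f(x_k)+t\nabla f(x_k)^Td_k+\alpha_{k+1}\ell_k(td_k)^++o(t)\\&\le R_k-t\Delta_k+o(t).\end{aligned}$$

Given $\epsilon>0$, choose $\tau\in(0,1]$ so that the remainder is at most $(1-\mu)b_1\epsilon^2t$ for $t\le\tau$. By (6), all these $t$ satisfy (4) whenever $\|d_k\|\ge\epsilon$. Thus the search is finite, and

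$$\|d_k\|\ge\epsilon\quad\Longrightarrow\quad t_k\ge\gamma\tau. \tag{7}$$

Put $p_k=P(x_k)$ and $s_k=t_k\|d_k\|$. For large $k$, either acceptance test gives

$$p_{k+1}\le\max\{p_k,p_{k-1}\}-\mu b_1s_k^2,$$

by (6) and $t_k\le1$. Also $\|x_{k+1}-x_k\|\le2s_k$, and $P$ is bounded and Lipschitz on $\Omega$. Lemma 2.2 yields $s_k\to0$. By (7), $\|d_k\|\ge\epsilon$ can then occur only finitely often. □

**LEMMA 4.3.** *If $\|d_k\|<\min\{\sigma_l,c/(2C)\}$, then $\|u_k\|_1\le4C/c$ and*

$$\begin{gathered}\nabla_xL(x_k,u_k)=-H_kd_k,\qquad u_k\ge0,\\ g(x_k)+g'(x_k)d_k\le0,\qquad u_k^T\big(g(x_k)+g'(x_k)d_k\big)=0.\end{gathered} \tag{8}$$

*Proof.* The bound on $d_k$ and (5) give

$$\psi_k^+\ge\ell_k(d_k)^+\ge\Phi_k-c/2\ge\psi_k+c/2,$$

which forces $\psi_k\le-c/2$. So $\psi_k^+=0$. The box constraint is inactive, and the optimality conditions of (3) reduce to (8). In particular $g'(x_k)^Tu_k=-a_k$, and

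$$\tfrac c2\|u_k\|_1\le-u_k^T\big(g(x_k)+g'(x_k)z_k\big)=u_k^Tg'(x_k)(d_k-z_k)=a_k^T(z_k-d_k)\le2C.\qquad\square$$

**THEOREM 4.1.** *Under Assumption A, Algorithm A with $\Phi^*$ given by (2) is well defined. If it stops, the last iterate is a K–T point of (1). Otherwise every cluster point of $\{x_k\}$ is a K–T point of (1).*

*Proof.* If $d_k=0$, then (8) is the K–T system of (1). If the algorithm does not stop, then $d_k\to0$, so (8) holds for all large $k$ with $u_k$ bounded. Given a cluster point $\bar x$, choose a subsequence on which $(x_k,u_k)\to(\bar x,\bar u)$, and pass to the limit in (8). □

## 5. Superlinear Convergence

Suppose that the algorithm does not stop. Let $(x^*,\lambda^*)$ be a K–T pair with $x^*$ a cluster point of $\{x_k\}$, as is implicit in the original analysis. Put

$$I=\{j\in M:g_j(x^*)=0\},\qquad G=g_I'(x^*),\qquad W=\nabla^2_{xx}L(x^*,\lambda^*).$$

We now add the original local hypotheses.

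**Assumption B:**

(1) $f$ and $g$ are of class $C^2$;

(2) $G$ has full row rank, and $\lambda_j^*>0$ for $j\in I$;

(3) $v^TWv>0$ whenever $Gv=0$ and $v\ne0$;

(4) $(H_k-W)d_k=o(\|d_k\|)$.

Let $K$ be **any** infinite set of indices along which $x_k\to x^*$. In the next two lemmas, estimates in $k$ refer to $k\to\infty$ in $K$. We define $\hat d_k$ by Step 5 even when that step is skipped. If $I$ is empty, the terms indexed by $I$ are absent.

**LEMMA 5.1.** *Along $K$ we have $u_k\to\lambda^*$, eventually $I_k=I$, and*

$$x_k+d_k-x^*=o(\|d_k\|),\qquad g_I(x_k+d_k)=O(\|d_k\|^2), \tag{9}$$

$$\hat d_k=O(\|d_k\|^2),\qquad g_I(x_k+d_k+\hat d_k)=O(\|d_k\|^3). \tag{10}$$

*In particular, $\|x_k-x^*\|/\|d_k\|\to1$.*

*Proof.* By (8), every cluster point of the bounded sequence $\{u_k\}_{k\in K}$ is a multiplier at $x^*$. By B(2) it equals $\lambda^*$. So $u_k\to\lambda^*$, and eventually $I\subseteq I_k$. The linearized constraints outside $I$ are eventually slack, so $I_k=I$.

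Define $F(x,w)=(\nabla f(x)+g_I'(x)^Tw,\ g_I(x))$. Taylor's formula, (8) and B(4) give

$$g_I(x_k+d_k)=O(\|d_k\|^2),\qquad\nabla_xL(x_k+d_k,u_k)=(W-H_k)d_k+o(\|d_k\|)=o(\|d_k\|).$$

Thus $F(x_k+d_k,(u_k)_I)=o(\|d_k\|)$. The map $F$ vanishes at $(x^*,\lambda_I^*)$, and its Jacobian there is nonsingular. Indeed, $Wv+G^Tw=0$ and $Gv=0$ imply $v^TWv=0$, hence $v=0$ and then $w=0$. Therefore $\|x-x^*\|=O(\|F(x,w)\|)$ near that point, and (9) follows.

For large $k\in K$, the matrices $g_I'(x_k)$ have full row rank and bounded pseudoinverses. The system in Step 5 thus has a minimum-norm solution of size $O(\|d_k\|^2)$, and this solution is retained. Finally,

$$g_I(x_k+d_k+\hat d_k)=\big(g_I'(x_k+d_k)-g_I'(x_k)\big)\hat d_k+O(\|\hat d_k\|^2)=O(\|d_k\|^3).\qquad\square$$

We next compare both trial values and current values of $P$ with $f(x^*)$.

**LEMMA 5.2.** *As $y\to x^*$,*

$$P(y)=f(x^*)+O\big(\|y-x^*\|^2+\|g_I(y)\|\big). \tag{11}$$

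*Along $K$,*

$$P(x_k)\ge f(x^*)+\tfrac12\Delta_k+o(\|d_k\|^2). \tag{12}$$

*Proof.* Near $x^*$ the constraints outside $I$ are negative, so $P(y)-L(y,\lambda^*)=O(\|g_I(y)\|)$. Since $L(x^*,\lambda^*)=f(x^*)$ and $\nabla_xL(x^*,\lambda^*)=0$, we obtain (11).

For large $k\in K$, (8) gives $r_k=\Phi_k$ and $u_k^Tg(x_k)=a_k^Td_k$. Hence

$$P(x_k)-\Delta_k=f(x_k)+\nabla f(x_k)^Td_k=L(x_k,u_k)-d_k^TH_kd_k.$$

By (9), $e_k=x^*-x_k$ equals $d_k+o(\|d_k\|)$. Using $I_k=I$, (8) and B(4), we expand $L(\cdot,u_k)$ at $x_k$:

$$\begin{aligned}f(x^*)=L(x^*,u_k)&=L(x_k,u_k)-d_k^TH_ke_k+\tfrac12e_k^TWe_k+o(\|e_k\|^2)\\&=L(x_k,u_k)-\tfrac12d_k^TH_kd_k+o(\|d_k\|^2).\end{aligned}$$

Subtraction gives $P(x_k)-f(x^*)=\Delta_k-\frac12d_k^TH_kd_k+o(\|d_k\|^2)$, and (6) yields (12). □

**THEOREM 5.1.** *Under Assumptions A and B, the whole sequence converges to the cluster point $x^*$, $t_k=1$ for all large $k$, and*

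$$\|x_{k+1}-x^*\|=o(\|x_k-x^*\|). \tag{13}$$

*Proof.* For large $k\in K$, (9)–(12) give

$$P(x_k+d_k+\hat d_k)=f(x^*)+o(\|d_k\|^2)\le P(x_k)-\tfrac12\Delta_k+o(\|d_k\|^2)\le R_k-\mu\Delta_k,$$

where the last step uses (6) and $\mu<\frac12$. So $t_k=1$, and $x_{k+1}$ is $x_k+d_k$ or $x_k+d_k+\hat d_k$. In either case Lemma 5.1 gives (13) along $K$.

Since $K$ was arbitrary, there are $\rho>0$ and $k_0$ such that

$$k\ge k_0,\quad\|x_k-x^*\|\le\rho\quad\Longrightarrow\quad\|x_{k+1}-x^*\|\le\tfrac12\|x_k-x^*\|.$$

Otherwise we could select violating indices along which $x_k\to x^*$, contradicting (13) on that set. As $x^*$ is a cluster point, some iterate with $k\ge k_0$ lies in this ball, and from then on the error at least halves at each step. Hence $x_k\to x^*$, and we may take $K$ to be the set of all indices. □

**THEOREM 5.2.** *Under Assumptions A and B, the test in Step 4 succeeds for all large $k$. Thus Steps 5 and 6 are executed only finitely often.*

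*Proof.* Lemmas 5.1 and 5.2 now apply to the whole sequence, and (13) gives $\|d_k\|=o(\|d_{k-1}\|)$. Use (9) and (11) at index $k$, and then (12) and (6) at index $k-1$. For large $k$ we get

$$P(x_k+d_k)+\mu d_k^TH_kd_k=f(x^*)+O(\|d_k\|^2)\le f(x^*)+\tfrac14b_1\|d_{k-1}\|^2\le P(x_{k-1})\le R_k.\qquad\square$$

## 6. Some Discussions and Examples

The formula printed in Zhang and Zhang (2001) amounts to replacing $r_k$ in Step 3 by

$$\tilde r_k=\Phi_k-\max_{j\in J_k}\{g_j(x_k)+\nabla g_j(x_k)^Td_k\},\qquad J_k=\{j\in M\cup\{0\}:g_j(x_k)=\Phi_k\}, \tag{14}$$

where $g_0=0$. The first example shows that the global theorem is false for this version.

**EXAMPLE 1.** Consider

$$\min\ -7x\quad\text{s.t.}\quad 2x+2\le0,\quad x+2\le0.$$

MFCQ holds everywhere. Take $x_0=\frac12$, $\alpha_0=4$, $\gamma=\frac13$, $H_k=1$, $\sigma_k=1$, $\beta_k=2$ and any $\mu\in(0,\frac12)$. We show by induction that (14) produces $x_k=\frac12\,3^{-k}$ and $\alpha_k=4$.

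At such a point $\psi_k=x_k+1$, so the feasible set of (3) is $[-2,-1]$. Hence $d_k=-1$ and $u_k=(0,8)^T$. As $\tilde r_k=2$ and $a_k^Td_k=8$, the penalty parameter stays at $4$, and $\Delta_k=1$. The system in Step 5 has the solution $-(1+x_k)$, which is too long, so $\hat d_k=0$.

For $x\ge-2$ we have $P_4(x)=8+\max\{x,-3x\}$, and so $R_k\le8+3x_k$. Every trial value $t\ge3^{-k}=2x_k$ gives

$$P_4(x_k-t)\ge8+3x_k\ge R_k.$$

Thus Step 4 fails, and Step 6 rejects all these values. The next value $t=\frac23x_k$ gives $P_4(x_k-t)=P_4(x_k)-t$ and is accepted. Therefore $x_{k+1}=x_k/3$.

Assumption A holds, yet the iterates converge to the infeasible point $0$.

**REMARK 6.1.** Theorems 5.1 and 5.2 do remain true with (14), in the setting of Section 5: $x^*$ is both a cluster point and a K–T point, and Assumptions A and B hold.

To see this, note that $\tilde r_k\ge r_k$, so Lemma 4.1 carries over. Lemma 4.3 concerns only the subproblem. Step 6 is finite because $-\Delta_k<0$ is now the directional derivative along $d_k$ of the locally Lipschitz merit function. Section 5 needs just two further facts.

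First, $d_k\to0$ along $K$. There $\Phi_k\to0$, so $r_k\to0$ and, by (5), eventually $\psi_k^+=0$. A cluster point $\bar d$ of $\{d_k\}_{k\in K}$ thus satisfies $G\bar d\le0$, whence $\nabla f(x^*)^T\bar d=-(\lambda_I^*)^TG\bar d\ge0$. The inequality $a_k^Td_k\le(C/c)r_k$ gives $\nabla f(x^*)^T\bar d+b_1\|\bar d\|^2\le0$. So $\bar d=0$.

Second, $\tilde r_k=\Phi_k$ for large $k\in K$. Indeed, $J_k\subseteq I\cup\{0\}$ and $I_k=I$, so all linearizations in (14) vanish. The proofs of Section 5 now apply unchanged.

The original proof of Theorem 5.2 ends by invoking quadratic growth of $P$ around $x^*$. The second example shows that Step 3 does not guarantee this property. Our estimate (12) concerns only the iterates and does not depend on it.

**EXAMPLE 2.** Consider

$$\min\ x+x^2\quad\text{s.t.}\quad 1-e^x\le0,$$

with $x_0=1$, $\alpha_0=\frac12$, $H_k=1$, $\sigma_k=1$ and $\beta_k=2$. If $x_k>0$, then $d_k=e^{-x_k}-1\in(-1,0)$, $x_k+d_k>0$ and $r_k=\tilde r_k=0$. Moreover,

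$$f(x_k+d_k)-f(x_k)=a_k^Td_k=d_k(1+2x_k+d_k)\le-d_k^2.$$

So the penalty parameter never changes, Step 4 always succeeds, and $x_k\downarrow x^*=0$. Assumptions A and B hold, with $\lambda^*=1$ and $W=1$. However, $P(x)=\frac12x+O(x^2)$ as $x\uparrow0$, so $x^*$ is not even a local minimizer of $P$.
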